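# ON THE LIMIT LAW OF LEAST SQUARES ESTIMATORS AND THE OPTIMAL RATES FOR A CHIRP SIGNAL IN GENERAL STATIONARY NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract:** Under short memory linear noise, the least squares estimators of the chirp parameters have a normal limit law that depends on the noise only through its variance. We determine how far this law extends, and when its rates can be improved. The frequency rate $\beta$ is an irrational multiple of $\pi$, and the noise is any centred, square integrable, stationary function of a process with trivial remote past. No rate of mixing is assumed. The law holds for all such noises if and only if $\beta/\pi$ is badly approximable. For linear noise with non-increasing autocovariances $\gamma(h)$, it holds for almost every parameter if $\sum\gamma(h)^3/h<\infty$, and for almost none otherwise. For linear noise with fractional long memory we find the exceptional parameters exactly. These results extend to several components with non-resonant frequency rates. For one component in Gaussian noise with known covariance matrix $\Gamma_n$, put $r_n=(\operatorname{tr}\Gamma_n^{-1})^{-1/2}$. If $r_n/r_{2n}$ is bounded, the optimal errors for the amplitudes, frequency and frequency rate have orders $r_n$, $r_n/n$ and $r_n/n^2$. This holds exactly for badly approximable $\beta/\pi$, and up to logarithms for almost every $\beta$. These rates can be polynomially faster than those of least squares.

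**Key Words and Phrases:** Chirp signals, least squares estimators, long memory, optimal rates, badly approximable numbers.

## 1 Introduction

We study the chirp model
$$y(t)=\sum_{k=1}^p\big(A_k^0\cos(\alpha_k^0t+\beta_k^0t^2)+B_k^0\sin(\alpha_k^0t+\beta_k^0t^2)\big)+X(t),\qquad t=1,\dots,n. \tag{1}$$
The amplitudes $A_k^0,B_k^0$, frequencies $\alpha_k^0$ and frequency rates $\beta_k^0$ are unknown, $p$ is known, and the noise $\{X(t)\}$ is stationary.

Nandi and Kundu (2004) obtained the limit law of the least squares estimators (LSEs) for independent errors. The rates are $n^{-1/2}$, $n^{-3/2}$ and $n^{-5/2}$ for the three kinds of parameter. Kundu and Nandi (2008) treated linear processes whose coefficients satisfy $\sum|a(j)|<\infty$, and Lahiri et al. (2015) simplified the limiting covariance matrix. Grover et al. (2018), our starting point, adopt the same assumption and take this law as the benchmark for periodogram-type estimators.

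The noise enters the benchmark only through its variance, which is proportional to $\sum a(j)^2$. So the formula makes sense for every stationary noise, however long its memory. This raises two questions. For which noises and parameters is it true? And are its rates the best possible?

The answer to the first question is arithmetical. In a class of noises that contains all square summable linear processes and all strongly mixing processes of finite variance, the law holds for every noise precisely when $\beta^0/\pi$ is badly approximable (Theorem 1). For fractional linear noise it fails on an explicit set of dimension $\min(6d,3d+\frac12)$, where $d$ is the memory parameter (Theorem 2). For almost every parameter, the critical decay of the autocovariances is $(\log h)^{-1/3}$ (Theorem 3).

We answer the second question for one component in Gaussian noise of known covariance (Theorem 4). The attainable accuracy is governed by the trace of the inverse covariance matrix. For badly approximable $\beta^0/\pi$, the least squares rates are optimal if and only if the reciprocal of the spectral density is integrable. For an MA(1) noise with a unit root, the optimal rate for $\beta^0$ is then $n^{-3}$.

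The closest result known to us is that of Peligrad and Wu (2010) for sinusoids. They prove a central limit theorem for the Fourier transform of every regular process at almost every frequency, with an exceptional set that depends on the process. Chirps behave in the opposite way. Some parameters work for all our noises, while some noises defeat almost all parameters.

Regression with dependent errors was studied by Hannan (1973) and, under long memory, by Yajima (1991). Künsch et al. (1993) observed that a randomised design removes the effect of long memory, and a badly approximable chirp acts as a deterministic version of such a design. Adenstedt (1974) showed that a spectral zero speeds up the estimation of a mean. Our proofs use the martingale approximation of Gordin (1969) and the theta sum bound of Hardy and Littlewood (1914). Lemma 4 is close to Proposition 4.1 of Fedotov and Klopp (2012), and our exponent $1/3$ is twice the exponent in their law for the growth of theta sums.

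We make no claim about the periodogram-type estimators. Their treatment in Grover et al. (2018) uses an $o(\sqrt n)$ bound for theta sums (Lemma 5 there), which fails for almost every parameter by Theorem 0.1 of Fedotov and Klopp. Nothing below depends on it.

Section 2 states the results for one component and Section 3 those for several. Section 4 gives examples and Section 5 concludes. The proofs are in the appendices.

## 2 Main Results for the One Component Chirp Model

Let $p=1$ and $\theta=(A,B,\alpha,\beta)$, and write $\mu_\theta(t)$ for the signal. Put $e(u)=\exp(2\pi iu)$, and let $\|u\|$ be the distance from $u$ to the nearest integer.

**Assumption 1.** There are an invertible measure preserving map $T$ and increasing $\sigma$-fields $\mathcal F_t=T^{-t}\mathcal F_0$ with trivial intersection, such that $X(t)=X(0)\circ T^t$. The variable $X(0)$ is measurable with respect to $\mathcal F_\infty=\bigvee_t\mathcal F_t$, and has mean zero and finite positive variance.

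This covers stationary functions of an i.i.d. sequence and strongly mixing sequences. Such a noise has a spectral density $F$ on $\mathbb R/\mathbb Z$, normalised so that $\gamma(h)=EX(0)X(h)=\int e(h\lambda)F(\lambda)\,d\lambda$.

We call the noise *linear* if $X(t)=\sum_ja(j)\varepsilon(t-j)$, where the $\varepsilon(t)$ are i.i.d. with mean zero and variance one, and $0<\sum a(j)^2<\infty$. Every non-zero, non-negative, even, integrable $F$ is the spectral density of a Gaussian linear noise.

**Assumption 2.** The true value $\theta^0$ is interior to $\Theta=[-M,M]^2\times[0,\pi]\times[0,\pi/2]$, $(A^0,B^0)\ne(0,0)$, and $\beta^0/\pi$ is irrational.

The range of $\beta$ ends at $\pi/2$ because $(\alpha,\beta)$ and $(\pi-\alpha,\pi-\beta)$ generate the same signals. Both assumptions are in force throughout this section. We write
$$x=\beta^0/\pi,\qquad \xi=\alpha^0/(2\pi).$$

The LSE $\hat\theta$ minimises $Q(\theta)=\sum_t(y(t)-\mu_\theta(t))^2$ over $\Theta$. Let $D=\operatorname{diag}(n^{-1/2},n^{-1/2},n^{-3/2},n^{-5/2})$ and
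$$g(s)=\big(1,\,-i,\,(B^0+iA^0)s,\,(B^0+iA^0)s^2\big),\qquad \Sigma^{-1}=\operatorname{Re}\int_0^1g(s)^T\overline{g(s)}\,ds .$$
The law known under short memory is
$$(\hat\theta-\theta^0)D^{-1}\xrightarrow{d}N_4\big(0,\,2\gamma(0)\Sigma\big). \tag{2}$$
We say that the LSE *has the usual rates* if the left side is tight. Recall that $x$ is *badly approximable* if $\inf_{h\ge1}h\|hx\|>0$. Quadratic irrationals are examples.

**Theorem 1.** *The law (2) holds for every noise satisfying Assumption 1 if and only if $x$ is badly approximable. If $x$ is not badly approximable, there is a Gaussian linear noise with the following two properties.*

*(a) The LSE does not have the usual rates.*

*(b) Along a subsequence of sample sizes, for every fixed $v\in\mathbb R^4$, the total variation distance between the laws of the data under $\theta^0$ and $\theta^0+vD$ tends to zero.*

*Proof.* See Appendix B. ∎

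By (b), for that noise no estimator has the usual rates locally uniformly. Next we fix a long memory noise and identify the parameters at which (2) fails.

**Theorem 2.** *Let the noise be linear, with $F$ continuous away from $0$ and $F(\lambda)\asymp|\lambda|^{-2d}$ near $0$, where $0<d<\frac12$. Then (2) fails if and only if, for some constant $C$, infinitely many reduced fractions $\nu/q$ satisfy*
$$|x-\nu/q|\le Cq^{-1/d},\qquad \|q\xi+\nu q/2\|\le Cq^{1-1/(2d)} . \tag{3}$$
*The set of such $(\alpha^0,\beta^0)$ has Hausdorff dimension $\min(6d,\,3d+\frac12)$.*

*Proof.* See Appendix B. ∎

For typical parameters much longer memory is harmless. Put $\gamma^*(h)=\sup_{j\ge h}|\gamma(j)|$ and $V(u)=\int_{-u}^uF$.

**Theorem 3.** *(a) If $\sum_{h\ge1}\gamma^*(h)^3/h<\infty$, or if $\int F(\log^+F)^{1/3}<\infty$, then (2) holds for almost every $(\alpha^0,\beta^0)$.*

*(b) If the noise is linear and $\int_0^{1/2}V(u)^3\,du/u=\infty$, then for almost every $(\alpha^0,\beta^0)$ the LSE does not have the usual rates.*

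*(c) If the noise is linear and $\gamma(h)$ is non-increasing for $h\ge0$, then (2) holds almost everywhere when $\sum\gamma(h)^3/h$ converges, and fails almost everywhere when it diverges.*

*Proof.* See Appendix C. ∎

We turn to optimal rates. Let $\Gamma_n$ be the covariance matrix of $X(1),\dots,X(n)$, and set
$$r_n=(\operatorname{tr}\Gamma_n^{-1})^{-1/2},\qquad b_n=\min_{1\le h\le2n}h\|hx\|.$$
We call $(A,B,n\alpha,n^2\beta)$ the *scaled coordinates*. Let $|\theta|_n$ be their Euclidean norm, and let $\dot\mu_\theta$ be the gradient of $\mu_\theta$ with respect to them.

Fix a smooth function $\tau\ge0$, not identically zero and supported in $[\frac14,\frac34]$. For an integer $L\le n/4$ define
$$w_h=r_L^2\sum_j(\Gamma_L^{-1})_{j,j+h},\qquad
\Psi(\theta)=\frac1n\sum_t\tau(t/n)\,\dot\mu_{\hat\theta}(t)\sum_{|h|<L}w_h\big(y(t+h)-\mu_\theta(t+h)\big).$$
Let $\check\theta$ be a zero of $\Psi$ nearest to $\hat\theta$ in $|\cdot|_n$, and put $\check\theta=\hat\theta$ if there is none. This estimator requires the noise covariance to be known.

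**Theorem 4.** *There is a constant $c>0$, depending only on $\theta^0$, for which the following hold.*

*(a) Let the noise be Gaussian, and let $\theta^1$ be obtained from $\theta^0$ by adding $b_n^{1/4}r_{2n}$ to any one scaled coordinate. For large $n$, every estimator of that coordinate has error at least $\frac12b_n^{1/4}r_{2n}$ with probability at least $c$, under $\theta^0$ or under $\theta^1$.*

*(b) Let $L=L_n\to\infty$ with $L\le cb_nn$. If the data are generated by parameters $\theta_n$ with $|\theta_n-\theta^0|_n\to0$, then $|\check\theta-\theta_n|_n=O_P(r_L)$. The noise need not be Gaussian.*

*Proof.* See Appendix D. ∎

Suppose the noise is Gaussian and $r_n/r_{2n}$ is bounded. For badly approximable $x$, both bounds have order $r_n$. For almost every $x$, the Borel–Cantelli lemma gives $b_n\ge(\log n)^{-2}$ for large $n$, so the bounds agree up to a power of $\log n$.

The diagonal entries of $\Gamma_n^{-1}$ are reciprocals of mean square interpolation errors. Kolmogorov's interpolation formula (see Grenander and Szegő 1958) therefore gives $n^{-1}\operatorname{tr}\Gamma_n^{-1}\to\int1/F\in(0,\infty]$. Hence, for Gaussian noise and badly approximable $x$, the usual rates are optimal if and only if $\int1/F<\infty$. This last statement needs no bound on $r_n/r_{2n}$.

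## 3 Main Results for the Multiple Component Chirp Model

We return to (1) with general $p$.

**Assumption 3.** Every component satisfies Assumption 2, $\beta_1^0<\dots<\beta_p^0$, and $(\beta_j^0\pm\beta_k^0)/\pi$ is irrational for $j\ne k$.

The LSE minimises the residual sum of squares over $\Theta^p$, and its components are ordered by frequency rate. Now (2) means that the vectors $(\hat\theta_k-\theta_k^0)D^{-1}$ converge jointly to independent $N_4(0,2\gamma(0)\Sigma_k)$ vectors.

**Theorem 5.** *Let Assumptions 1 and 3 hold.*

*(a) The law (2) holds for every noise if and only if every $\beta_k^0/\pi$ is badly approximable.*

*(b) For a noise as in Theorem 2, it holds if and only if no component satisfies the approximation condition of that theorem.*

*(c) Theorem 3 remains true, with "almost every" referring to $(\alpha_k^0,\beta_k^0)_{k\le p}$.*

*Proof.* See Appendix E. ∎

## 4 Examples

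**Confidence intervals.** By Lemma 2 below and the ergodic theorem, $Q(\hat\theta)/n\to\gamma(0)$. So whenever (2) holds, the intervals computed as if the errors were independent are asymptotically correct. For $x=\sqrt2-1$ this is true under every noise satisfying Assumption 1.

**The critical memory.** The sequence $\gamma(h)=(\log(h+2))^{-s}$, $s>0$, is convex and decreases to zero, so it belongs to a linear noise. By Theorem 3, (2) holds almost everywhere if $s>\frac13$ and fails almost everywhere if $s\le\frac13$. The density $F(\lambda)=\|\lambda\|^{-1}(\log(1/\|\lambda\|))^{-4/3}$ falls under Theorem 3(b), although $\int F(\log^+F)^s<\infty$ for all $s<\frac13$. Thus both exponents in Theorem 3(a) are sharp.

**Spectral zeros.** Let $x$ be badly approximable and the noise Gaussian. Grover et al. (2018) simulate $X(t)=\varepsilon(t)+\rho\varepsilon(t-1)$ with $\rho=0.5$. For $|\rho|<1$ the usual rates are optimal. For $|\rho|=1$ we have $\operatorname{tr}\Gamma_n^{-1}=n(n+2)/6$, and the optimal rates become $n^{-1}$, $n^{-2}$ and $n^{-3}$.

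More generally, let $F\asymp\|\lambda\|^{2m}$ with $m>\frac12$. The Christoffel function estimate of Mastroianni and Totik (2000) gives $\operatorname{tr}\Gamma_n^{-1}\asymp n\int(\|\lambda\|+1/n)^{-2m}d\lambda\asymp n^{2m}$. The optimal rates are then $n^{-m}$, $n^{-m-1}$ and $n^{-m-2}$. In all these cases the LSE still obeys (2).

## 5 Conclusion

Within Assumption 1, the limit law of the chirp LSE needs no restriction on the memory of the noise when $\beta^0/\pi$ is badly approximable. For typical parameters it needs only a logarithmic one. Its rates are not always optimal. For one component in Gaussian noise, the best accuracy is determined by $\operatorname{tr}\Gamma_n^{-1}$, in the sense of Theorem 4. We have not proved that theorem for several components or for an unknown noise covariance, and it concerns orders of magnitude rather than constants.

## Appendix A

This appendix treats general $p$ under Assumptions 1 and 3. Write $\phi_k(t)=\alpha_k^0t+\beta_k^0t^2$. Constants $C,c$ may change from line to line.

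We use Weyl's theorem in the following form. For a polynomial $R$,
$$n^{-1}\textstyle\sum_{t\le n}R(t/n)\,e(u_nt^2+v_nt)\to0 \tag{4}$$
if $u_n$ tends to an irrational number, or if $u_n=0$ and $v_n$ is a fixed irrational number. The first case follows from van der Corput's differencing inequality.

**Lemma 1.** *If $Y$ is integrable and $\mathcal F_\infty$-measurable, and $R$ is a polynomial, then almost surely*
$$\sup_{\alpha,\beta}\Big|\frac1n\sum_{t\le n}R(t/n)(Y\circ T^t-EY)e^{i(\alpha t+\beta t^2)}\Big|\to0 .$$

*Proof.* By martingale convergence, $Y-EY$ can be approximated in $L^1$ by $Y'=E(Y_1|\mathcal F_m)-E(Y_1|\mathcal F_{-m})$ with $Y_1$ bounded. The sequence $Y'\circ T^t$ is a sum of $2m$ bounded martingale difference sequences. By Azuma's inequality, the corresponding average at a given $(\alpha,\beta)$ exceeds a fixed positive number with probability at most $Ce^{-cn}$. A grid of mesh $n^{-3}$ and the Borel–Cantelli lemma prove the claim for $Y'$.

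The map $T$ is ergodic on $\mathcal F_\infty$, since the remote past is trivial. So in the limit the remainder contributes at most $\max_{[0,1]}|R|\cdot E|Y-EY-Y'|$. ∎

Let $U_n\in\mathbb R^{4p}$ have the blocks $n^{-1/2}\sum_tX(t)\operatorname{Re}\big(g_k(t/n)e^{i\phi_k(t)}\big)$. We use $\Sigma$ and $D$ also for the corresponding block diagonal matrices.

**Lemma 2.** *Almost surely $|\hat\theta-\theta^0|_n\to0$ and $(\hat\theta-\theta^0)D^{-1}=2U_n(\Sigma+o(1))$. The first statement also holds when the data are generated by $\theta_n$ with $|\theta_n-\theta^0|_n\to0$.*

*Proof.* The definition of the LSE and Lemma 1 give
$$\sum_t(\mu_{\hat\theta}-\mu_{\theta_n})^2\le2\sum_tX(t)(\mu_{\hat\theta}-\mu_{\theta_n})=o(n).$$
Hence $\sum_t(\mu_{\hat\theta}-\mu_{\theta^0})^2=o(n)$. Pass to a subsequence along which $\hat\theta$ converges.

Write each of the two signals as a sum of $2p$ complex exponentials, and sort these by their limiting frequency rate modulo $\pi\mathbb Q$. By (4), different classes are asymptotically orthogonal. So the part of $\mu_{\hat\theta}-\mu_{\theta^0}$ in each class has squared norm $o(n)$. The $2p$ true exponentials lie in distinct classes. Each of these classes must contain a fitted exponential, and therefore contains exactly one.

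Thus for each $k$ there are an index $j$ and a sign such that $f(t)=\exp i(\pm\hat\phi_j(t)-\phi_k(t))=e^{i(at+bt^2)}$ is within $o(1)$ of a unimodular constant in mean square. Averaging over $t\le n/2$ gives
$$e^{2ibhh'}=f(t+h+h')\overline{f(t+h)}\,\overline{f(t+h')}f(t)\to1,$$
uniformly for $1\le h,h'\le n/4$. If $\|hu\|\le\delta<\frac14$ for $h=1,\dots,H$, then $\|u\|\le\delta/H$. Using this twice gives $\|b/\pi\|=o(n^{-2})$.

Since $0<\beta_k^0<\pi/2$ and $0\le\hat\beta_j\le\pi/2$, the sign is plus and $b=o(n^{-2})$. The same argument applied to $f(t+h)\overline{f(t)}$ gives $a=o(n^{-1})$. The amplitudes then converge, and the ordering forces $j=k$.

In scaled coordinates, the gradient of $Q/n$ at $\theta^0$ is $-2n^{-1/2}U_n$, and its Hessian is
$$\frac2n\sum_t\dot\mu_\theta^T\dot\mu_\theta-\frac2n\sum_t(X+\mu_{\theta^0}-\mu_\theta)\ddot\mu_\theta .$$
By (4) and Lemma 1, this tends to $\Sigma^{-1}$ uniformly on the segment from $\theta^0$ to $\hat\theta$. The gradient vanishes at $\hat\theta$ for large $n$, and the expansion follows. ∎

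A real linear combination of the coordinates of $U_n$ has the form
$$Z_n=n^{-1/2}\sum_tz(t)X(t),\qquad z(t)=\sum_k\operatorname{Re}\big(R_k(t/n)e^{i\phi_k(t)}\big),$$
with complex polynomials $R_k$ of degree at most two. Put $\sigma_z^2=\frac12\sum_k\int_0^1|R_k|^2$. By Lemma 2, (2) is equivalent to $Z_n\xrightarrow{d}N(0,\gamma(0)\sigma_z^2)$ for every such combination. The usual rates are equivalent to tightness of every $Z_n$.

We have $\operatorname{Var}Z_n=\int F\,d\Lambda_n$, where $d\Lambda_n=n^{-1}|\sum_tz(t)e(t\lambda)|^2d\lambda$. By (4), for fixed $j,j'$,
$$n^{-1}\textstyle\sum_tz(t+j)z(t+j')\to\sigma_z^2\,\mathbf 1\{j=j'\}. \tag{5}$$
Hence $\Lambda_n\to\sigma_z^2\,d\lambda$ weakly.

For each component, with its own $x$ and $\xi$, define
$$K_{n,j}(\lambda)=\frac1n\Big|\sum_{t\le n}(t/n)^je\big(xt^2/2+(\xi+\lambda)t\big)\Big|^2,\qquad j=0,1,2 .$$
In the same way, $K_{n,0}\,d\lambda\to d\lambda$ weakly. For even $G\ge0$,
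$$\int G\,d\Lambda_n\le C\max\int GK_{n,j}, \tag{6}$$
where the maximum is over $j$ and the components. Let $N(G)$ be the upper limit of this maximum as $n\to\infty$.

Finally, put $X^{(m)}(t)=E(X(t)|\mathcal F_{t+m})-E(X(t)|\mathcal F_{t-m-1})$. This process has finitely many non-zero autocovariances and tends to $X$ in $L^2$, which also shows that $X$ has a spectral density. Let $F_m$ be the spectral density of $X-X^{(m)}$. Then $\int F_m\to0$ and $F_m\le2F+C_m$ for a constant $C_m$.

**Lemma 3.** *(a) If $N(F_m)\to0$ as $m\to\infty$, then (2) holds.*

*(b) For linear noise, (2) holds if and only if $\operatorname{Var}Z_n\to\gamma(0)\sigma_z^2$ for every combination. In particular, (2) implies $\int FK_{n,0}\to\gamma(0)$ for each component. The usual rates imply that $\int FK_{n,0}$ is bounded.*

*Proof.* (a) Let $Y_j=E(X(j)|\mathcal F_0)-E(X(j)|\mathcal F_{-1})$, so that $X^{(m)}(t)=\sum_{|j|\le m}Y_j\circ T^{t-j}$. Up to $o_P(1)$,
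$$n^{-1/2}\sum_tz(t)X^{(m)}(t)=\sum_{s=1}^n\Big(n^{-1/2}\sum_{|j|\le m}z(s+j)\,Y_j\circ T^s\Big).$$
The summands are martingale differences. Their maximum tends to zero in $L^2$, by stationarity. By Lemma 1, applied to $Y_jY_{j'}$, and by (5), the sum of their squares tends to $\sigma_z^2\sum_jEY_j^2=\sigma_z^2\operatorname{Var}X^{(m)}(0)$.

These two conditions give a normal limit with that variance (McLeish 1974, Theorem 2.3). By (6), the omitted part of $Z_n$ has variance at most $CN(F_m)+o(1)$. Let $m\to\infty$.

(b) The coefficient of $\varepsilon(j)$ in $Z_n$ is at most $Cn^{-1/2}\sum_{t\le n}|a(t-j)|$ in modulus. This tends to zero uniformly in $j$: split off finitely many $a(j)$ and apply the Cauchy–Schwarz inequality to the rest. By Lindeberg's theorem, $Z_n/(\operatorname{Var}Z_n)^{1/2}$ is asymptotically standard normal along any subsequence on which the variance stays away from zero.

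So convergence and tightness are decided by the variances. Finally, $\int FK_{n,0}$ is the sum of the variances of the first two coordinates in a block of $U_n$. ∎

## Appendix B

Let $x$ be irrational, with continued fraction convergents $\nu_l/q_l$. Recall that $1/(2q_{l+1})\le|q_lx-\nu_l|\le1/q_{l+1}$. Put
$$\omega_l=(q_l|q_lx-\nu_l|)^{1/2},\qquad \eta_l=q_l\xi+\nu_lq_l/2,\qquad P_w(u)=\frac{w}{w^2+\|u\|^2}.$$
Then $\int P_w\le\pi$, and $x$ is badly approximable if and only if $\inf\omega_l>0$.

Let $S_m(u)=\sum_{t\le m}e(xt^2/2+ut)$. We use the bound of Hardy and Littlewood (1914), for which see also Fiedler et al. (1977). With an absolute constant $C$,
$$|S_m(u)|\le C\sqrt{q_l}\qquad(m\le q_l,\ u\in\mathbb R). \tag{7}$$

**Lemma 4.** *(a) Let $q_l\le n<q_{l+1}$, $m=\lfloor n/q_l\rfloor$ and $w=\max(1/m,\omega_l^2m)$, so that $\omega_l\le w\le1$. Then*
$$n^{-1}\max_{n'\le n}|S_{n'}(\xi+\lambda)|^2\le CP_w(q_l\lambda+\eta_l).$$
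*The same bound holds for each $K_{n,j}(\lambda)$.*

*(b) There is an absolute constant $c_0>0$ such that, if $\omega_l\le w\le c_0^2$ and $n=q_l\lfloor c_0/w\rfloor$, then $K_{n,0}(\lambda)\ge c_0/(8w)$ whenever $\|q_l\lambda+\eta_l\|\le w$.*

*Proof.* Drop the index $l$, and put $u=\xi+\lambda$, $\delta=x-\nu/q$, $\zeta=\delta q^2$ and $\chi=qu+\nu q/2$. Thus $|\zeta|=\omega^2$. Substituting $t=r+qs$ and using $s^2\equiv s\pmod2$ gives the identity
$$S_{qm}(u)=\sum_{s=0}^{m-1}S_q(u+\delta qs)\,e(\chi s+\zeta s^2/2). \tag{8}$$

(a) By (7) and partial summation, $|S_q|\le Cq^{1/2}$ and $|S_q'|\le Cq^{3/2}$. Since $|\delta|qm\le1/q$, the sequence $S_q(u+\delta qs)$ has total variation $O(\sqrt q)$. An incomplete last block is also $O(\sqrt q)$, by (7). Therefore, for $n'\le n$,
$$|S_{n'}(u)|\le C\sqrt q\,I,\qquad I=\max_{1\le m'\le m}\Big|\sum_{s<m'}e(\chi s+\zeta s^2/2)\Big| .$$
Trivially $I\le m$. Since $|\zeta|m\le1$, the second derivative test gives $I\le C/\omega$. If $\|\chi\|\ge2w$, the Kusmin–Landau inequality gives $I\le C/\|\chi\|$. For both tests see Graham and Kolesnik (1991), Theorems 2.1 and 2.2.

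The first two bounds give $I^2/m\le C/w$, and the third gives $I^2/m\le Cw/\|\chi\|^2$. This proves the first claim. The second follows by partial summation.

(b) Let $m=\lfloor c_0/w\rfloor$. Choose $u_0$ with $qu_0+\nu q/2\in\mathbb Z$ and $|u-u_0|\le w/q$. The terms of $\mathcal G=\sum_{r\le q}e(\nu r^2/(2q)+u_0r)$ have period $q$, and expanding the square gives $|\mathcal G|^2=q$.

The terms of $\mathcal G$ and of $S_q(u+\delta qs)$ differ by a phase whose size and total variation are $O(\omega^2+w+\omega^2m)=O(w)$. By (7) and partial summation, $S_q(u+\delta qs)=\mathcal G+O(w\sqrt q)$. Also $\|\chi s+\zeta s^2/2\|\le2c_0$. For small $c_0$, (8) gives $|S_{qm}(u)|\ge m\sqrt q/2$. Hence $K_{n,0}\ge m/4\ge c_0/(8w)$. ∎

We also need an information bound. Let $\Delta\in\mathbb R^n$ and $\hat\Delta(\lambda)=\sum_t\Delta(t)e(t\lambda)$. If $G>0$ has the same Fourier coefficients as $F$ up to order $n-1$, then Parseval's identity and the Cauchy–Schwarz inequality give
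$$\Delta\Gamma_n^{-1}\Delta^T=\sup_{v\ne0}\frac{(v\Delta^T)^2}{v\Gamma_nv^T}\le\int|\hat\Delta|^2/G . \tag{9}$$
For Gaussian noise, the left side is twice the Kullback–Leibler divergence between two signals that differ by $\Delta$.

*Proof of Theorem 1.* If $x$ is badly approximable, Lemma 4(a) shows that the $K_{n,j}$ are uniformly bounded. So $N(F_m)\le C\int F_m\to0$, and Lemma 3(a) applies.

Otherwise choose an infinite set $\mathcal L$ of indices with $\omega_l\le c_0^2$ and $\sum_{l\in\mathcal L}\omega_l^{1/4}<\infty$. Let $E_l$ be the set where $\|\eta_l\pm q_l\lambda\|\le\omega_l^{1/2}$ for at least one sign. Its measure is at most $4\omega_l^{1/2}$, so
$$F=1+\sum_{l\in\mathcal L}\omega_l^{-1/4}\mathbf 1_{E_l}$$
is even and integrable. Take the Gaussian noise with this density, and take $n=q_l\lfloor c_0/\omega_l\rfloor$ with $l\in\mathcal L$. Lemma 4(b) gives $\int FK_{n,0}\ge c\,\omega_l^{-1/4}\to\infty$. By Lemma 3(b), this proves (a).

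For large $l\in\mathcal L$ we have $q_l\le n<q_{l+1}$, and Lemma 4(a) holds with $w\asymp\omega_l$. Integrating separately over $E_l$ and its complement gives
$$\int K_{n,j}/F\le C(\omega_l^{1/4}+\omega_l^{1/2})\to0 .$$
The signals at $\theta^0+vD$ and $\theta^0$ differ by $n^{-1/2}z(t)+O(1/n)$, with $z$ as in Appendix A. By (9), (6) and $F\ge1$, the divergence is at most $\int F^{-1}d\Lambda_n+O(1/n)\to0$. Pinsker's inequality proves (b). ∎

*Proof of Theorem 2.* Put $\rho_l=\max(\omega_l,\|\eta_l\|)$ and $s_l=q_l^{2d-1}\rho_l^{-2d}$. Since $1/d>2$, fractions satisfying (3) are convergents when $q$ is large. So the condition in the theorem says that $\limsup s_l>0$.

Suppose $s_l\to0$, and let $q=q_l\le n<q_{l+1}$. For small $r$, Lemma 4(a) gives
$$\int_{|\lambda|\le r}FK_{n,j}\le Cq^{2d-1}\int_{|v|\le qr}|v|^{-2d}P_w(v+\eta_l)\,dv .$$
Summing over unit intervals, the range $|v|\ge\frac12$ contributes at most $C(r+1/q)^{1-2d}$.

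For the remaining range put $\rho=\max(w,\|\eta_l\|)\ge\rho_l$. On $|v|\le\rho/2$ we have $P_w(v+\eta_l)\le C/\rho$, and elsewhere $|v|^{-2d}\le C\rho^{-2d}$. So this range contributes at most $Cs_l$.

By (6), $\limsup_n\int_{|\lambda|\le r}F\,d\Lambda_n\le Cr^{1-2d}$. Since $F$ is continuous away from $0$ and $\Lambda_n$ converges weakly, $\int F\,d\Lambda_n\to\gamma(0)\sigma_z^2$. Lemma 3(b) gives (2).

Now suppose $s_l\ge c$ along a subsequence. Then $\rho_l\to0$ along it. Lemma 4(b) with $w=2\rho_l$ gives sample sizes $n\to\infty$ for which
$$\int_{|\lambda|\le\rho_l/q_l}FK_{n,0}\ge c\rho_l^{-1}(\rho_l/q_l)^{1-2d}=cs_l .$$
By weak convergence, the integral over the complement has lower limit at least $\gamma(0)$. So $\int FK_{n,0}\not\to\gamma(0)$, and (2) fails.

For the dimension we use a theorem of Rynne (1998). Let $\mathcal Q$ be the positive integers or the primes, and let $\tau_1\ge\tau_2>0$ with $\tau_1+\tau_2>1$. Let $W_{\mathcal Q}(\tau_1,\tau_2)$ be the set of $(u_1,u_2)$ with $\|qu_1\|<q^{-\tau_1}$ and $\|qu_2\|<q^{-\tau_2}$ for infinitely many $q\in\mathcal Q$. Its dimension is
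$$\min\Big(\frac{3+\tau_1-\tau_2}{1+\tau_1},\ \frac3{1+\tau_2}\Big).$$
For $\tau_1=1/d-1$ and $\tau_2=1/(2d)-1$, this is $\min(3d+\frac12,6d)$.

Using denominators $2q$, condition (3) places $(x,\xi)$ in $W_{\mathbb N}(\tau_1-\epsilon,\tau_2-\epsilon)$ for every small $\epsilon>0$. This gives the upper bound.

For the lower bound let $\mathcal Q$ be the primes. By the Jarník–Besicovitch bound, the points of $W_{\mathcal Q}(\tau_1,\tau_2)$ with a rational coordinate form a set of dimension at most $2/(1+\tau_2)=4d$. They may be discarded. For any remaining point, the pair
$$x=2(j_1u_1+k_1),\qquad \xi=j_2u_2+k_2\qquad(j_1,j_2\in\mathbb N,\ k_1,k_2\in\mathbb Z)$$
satisfies (3) infinitely often, with $q$ prime and $\nu$ even. One of these countably many affine maps sends the point into $(0,\frac12)^2$. This gives the lower bound. ∎

## Appendix C

Let $\Phi_H(u)=\sum_{|j|<H}(1-|j|/H)e(ju)$ be the Fejér kernel, where $H$ ranges over $1,2,4,\dots$. For an integrable $G\ge0$ with coefficients $\gamma_G(h)=\int e(h\lambda)G(\lambda)\,d\lambda$, put
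$$\mathcal A_{l,H}G=\int G(\lambda)\Phi_H(q_l\lambda+\eta_l)\,d\lambda=\sum_{|j|<H}(1-|j|/H)\,\gamma_G(jq_l)\,e(j\eta_l).$$
Since $\Phi_H(u)\ge cH$ for $\|u\|\le1/(2H)$, we have $P_w\le C\sum_{H\le1/w}wH\,\Phi_H$. Lemma 4(a) therefore gives
$$\int GK_{n,j}\le C\max_{H\le1/\omega_l}\mathcal A_{l,H}G\qquad(q_l\le n<q_{l+1}). \tag{10}$$
Call $G$ *good* if $\max_{H\le1/\omega_l}|\mathcal A_{l,H}G-\int G|\to0$ for almost every $(x,\xi)$.

**Lemma 5.** *Let $\kappa$ be non-increasing with $\sum\kappa(h)^3/h<\infty$. Suppose $|\gamma_G(h)|\le\kappa(h)$ for all $h\ge1$ outside a set $\mathcal E$ with $\sum_{h\in\mathcal E}(1+\log h)/h<\infty$. Then $G$ is good. In particular, $G$ is good if $\int G(\log^+G)^{1/3}<\infty$.*

*Proof.* Fix $\epsilon>0$. For each fraction $\nu/q$ in $[0,1]$ and each $H$, consider the set of $(x,\xi)\in[0,1]^2$ where
$$|x-\nu/q|\le(qH)^{-2},\qquad \Big|\sum_{0<|j|<H}(1-|j|/H)\gamma_G(jq)e\big(j(q\xi+\nu q/2)\big)\Big|>\epsilon .$$
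For a convergent, the first condition is exactly $H\le1/\omega_l$. By the Borel–Cantelli lemma, it suffices to show that these sets have finite total measure. For given $q$ and $H$, the $x$-intervals have total length at most $4/(qH^2)$.

First suppose that $jq\notin\mathcal E$ for all $0<j<H$. The second condition is then impossible unless $2H\kappa(q)>\epsilon$. By Chebyshev's inequality, its $\xi$-measure is at most $2H\kappa(q)^2/\epsilon^2$. Summing over dyadic $H>\epsilon/(2\kappa(q))$ gives $C\epsilon^{-3}\kappa(q)^3/q$, which is summable in $q$.

The other pairs $(q,H)$ contribute at most
$$\sum_{h\in\mathcal E}\ \sum_{j\mid h}\ \sum_{H>j}\frac{4j}{hH^2}\le C\sum_{h\in\mathcal E}\frac{1+\log h}h<\infty .$$

For the last statement, let $2^k\le h<2^{k+1}$ and split $G$ at height $2^{k/4}$. The upper part has mass $t_k=\int G\,\mathbf 1\{G>2^{k/4}\}$. By Parseval's identity, at most $C2^{k/2}$ coefficients of the lower part exceed $2^{-k/8}$ in modulus. Put those in the present block into $\mathcal E$, and take $\kappa(h)=t_k+2^{-k/8}$. Minkowski's inequality gives $(\sum_kt_k^3)^{1/3}\le C\int G(1+\log^+G)^{1/3}<\infty$. ∎

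*Proof of Theorem 3.* (a) By Lemma 5, $F$ is good under either hypothesis, and so is every bounded non-negative function. Put $G=2F+C_m-F_m\ge0$. For every positive integer $k$,
$$\mathcal A_{l,H}F_m\le\mathcal A_{l,H}(2F+C_m)-\mathcal A_{l,H}\min(G,k).$$
Both functions on the right are good. Letting $l\to\infty$ and then $k\to\infty$ gives $\limsup_l\max_H\mathcal A_{l,H}F_m\le\int F_m$ almost everywhere. By (10), outside one null set we have $N(F_m)\le C\int F_m$ for all $m$. Lemma 3(a) applies.

(b) Put $V_l=V(e^{-3l})$. Since $V$ is monotone, $\sum V_l^3=\infty$. Let $\psi_l=V_l/(\sum_{k\le l}V_k^3)^{1/3}$. Then $\psi_l\to0$ and $V_l/\psi_l\to\infty$, and $\sum\psi_l^3=\infty$ by the Abel–Dini theorem. Keep only the indices with $e^{-l}\le\psi_l<\frac12$. This preserves the divergence.

Take $x$ uniform on $(0,1)$. Let $I_l$ be the indicator that its $(l+1)$-th partial quotient is at least $\psi_l^{-2}$, which implies $\omega_l\le\psi_l$. Given the earlier partial quotients, $I_l=1$ has probability at least $\psi_l^2/2$. Hence
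$$E\exp\Big(-\sum_l\psi_lI_l\Big)\le\prod_l(1-c\psi_l^3)=0 .$$
So $\sum\psi_lI_l=\infty$ for almost every $x$. By Lévy's theorem, $l^{-1}\log q_l\to\pi^2/(12\log2)<2$ almost everywhere. Fix an $x$ with both properties.

For $I_l=1$, let $B_l=\{\xi\in[0,1]:\|\eta_l\|\le\psi_l\}$. This is a union of $q_l$ equally spaced arcs of total length $2\psi_l$. For $l<l'$,
$$|B_l\cap B_{l'}|\le2\psi_{l'}(2\psi_l+q_l/q_{l'}),\qquad \sum_{l<l'}q_l\le4q_{l'} .$$
The partial sums of $\sum\mathbf 1_{B_l}$ thus have variance at most a constant times their mean, and the mean tends to infinity. So almost every $\xi$ lies in infinitely many $B_l$.

For such a large $l$, apply Lemma 4(b) with $w=2\psi_l$. Since $\psi_l/q_l\ge e^{-3l}$,
$$\int FK_{n,0}\ge c\,V(\psi_l/q_l)/\psi_l\ge c\,V_l/\psi_l\to\infty .$$
Fubini's theorem and Lemma 3(b) complete the proof.

(c) Here $\gamma^*=\gamma\ge0$, so the convergent case follows from (a). For every integer $h\ge4$, monotonicity and the bound $\Phi_h(\lambda)/h\le\min(1,(2h\|\lambda\|)^{-2})$ give
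$$\gamma(h)\le h^{-1}\int F\Phi_h\le V(h^{-1/2})+\gamma(0)/(4h).$$
So divergence of the series implies the hypothesis of (b). ∎

## Appendix D

Apply Lemma 4(a) to $x$ and to $2x$. For either number, a convergent with $q_l\le n$ has $\omega_l^2\ge b_n/2$. Hence, for any interval $\mathcal I$ of at most $n$ integers and any real $u$,
$$\Big|\sum_{t\in\mathcal I}e(x't^2/2+ut)\Big|\le Cb_n^{-1/4}|\mathcal I|^{1/2},\qquad x'\in\{x,2x\}. \tag{11}$$

Let $v$ be the scaled coordinates of $\theta-\theta^0$, and let $\phi(t)=\alpha^0t+\beta^0t^2$. Then
$$\mu_\theta(t)=\operatorname{Re}\big(G_v(t/n)e^{i\phi(t)}\big),\qquad G_v(s)=(A-iB)e^{i(v_3s+v_4s^2)} .$$
The function $G_v(s)$ is entire in $(v,s)$ and does not depend on $n$. Its $v$-gradient $\dot G_v$ satisfies $\dot G_0=g$. Note also that $r_n^2\le\gamma(0)/n$.

*Proof of Theorem 4(a).* Let $O_0,O_1,\dots$ be the orthonormal polynomials in $e(\lambda)$ for the weight $F$. The matrix $\mathbf B$ of coefficients of the first $2n$ of them satisfies $\mathbf B\Gamma_{2n}\mathbf B^*=\mathbf I$. Therefore
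$$\sum_{k<2n}\int|O_k|^2d\lambda=\operatorname{tr}(\mathbf B^*\mathbf B)=r_{2n}^{-2}.$$
By the Bernstein–Szegő theorem (Simon 2005, Section 1.7), $|O_k|^{-2}$ has the same Fourier coefficients as $F$ up to order $k$. Use $G=|O_k|^{-2}$ in (9) and average over $n\le k<2n$. This gives
$$\Delta\Gamma_n^{-1}\Delta^T\le n^{-1}r_{2n}^{-2}\max_\lambda|\hat\Delta(\lambda)|^2 .$$

Take $\Delta=\mu_{\theta^1}-\mu_{\theta^0}$. On $[0,1]$, the function $G_v-G_0$ and its derivative are $O(b_n^{1/4}r_{2n})$. By (11) and partial summation, $\max|\hat\Delta|^2\le Cnr_{2n}^2$. So the divergence between the two laws is at most a constant $C$.

By the Bretagnolle–Huber inequality, the two error probabilities of any test between them sum to at least $\frac12e^{-C}$. Apply this to the test that chooses the value nearer to the estimate. ∎

*Proof of Theorem 4(b).* We control the filter, the Jacobian of $\Psi$ and the noise in turn. Let $\hat v$ and $v_n$ correspond to $\hat\theta$ and $\theta_n$. By Lemma 2, $\hat v\to0$ almost surely.

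*Step 1: the filter.* Since $\Gamma_L^{-1}$ is positive definite, $W(\lambda)=\sum_hw_he(h\lambda)$ is non-negative. Also $\int W=w_0=1$, so $|w_h|\le1$.

Let $Y(t)=\sum_hw_hX(t+h)$. Then
$$Y(t)=r_L^2\sum_{j=1}^L\sum_{k=1}^L(\Gamma_L^{-1})_{jk}X(t+k-j),$$
and the inner sum has variance $(\Gamma_L^{-1})_{jj}$. The triangle and Cauchy–Schwarz inequalities give
$$\operatorname{Var}Y(t)\le r_L^4\,L\operatorname{tr}\Gamma_L^{-1}=Lr_L^2 . \tag{12}$$

*Step 2: the Jacobian.* Let $|v|,|\hat v|\le1$. The Jacobian of $-\Psi$ in $v$ is
$$\frac1n\sum_{|h|<L}w_h\sum_t\tau(t/n)\,\dot\mu_{\hat\theta}(t)^T\dot\mu_\theta(t+h).$$
Expand the product of real parts. This gives terms with the phases $\phi(t+h)-\phi(t)$ and $\phi(t+h)+\phi(t)$. Their weights are functions of $(t/n,h/n)$ with uniformly bounded derivatives.

The difference phase with $h=0$ contributes $J+O(|v|+|\hat v|+1/n)$, where $J=\frac12\operatorname{Re}\int\tau\,g^T\bar g$. The coordinates of $g$ are linearly independent over $\mathbb R$ on every interval, so $J$ is positive definite.

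For $h\ne0$, the difference phase gives $e(xht)$ times a factor of modulus one that does not depend on $t$. Two summations by parts bound the average over $t$ by $C(n\|hx\|)^{-2}$. The points $hx$, $0\le h<L$, are at least $b_n/L$ apart modulo one. So these terms total at most
$$C\sum_{0<h<L}(n\|hx\|)^{-2}\le C\Big(\frac L{nb_n}\Big)^2 .$$

For the sum phase put $u=t+h/2$. Then
$$e^{i(\phi(t+h)+\phi(t))}=e(xu^2+2\xi u)\,e(xh^2/4).$$
Treat even and odd $h$ separately, so that $u$ runs over a fixed translate of $\mathbb Z$. By (11) with $x'=2x$, the partial sums in $u$ are $O(b_n^{-1/4}n^{1/2})$.

Since $w_h=\int W(\lambda)e(-h\lambda)\,d\lambda$ and $W$ is a probability density, (11) also shows that the partial sums of $w_he(xh^2/4)$ over one parity class are $O(b_n^{-1/4}L^{1/2})$. Partial summation in both variables bounds the whole contribution by $C(L/(nb_n))^{1/2}$.

Choose $c$ and a radius $\delta$ small enough. With probability tending to one, the Jacobian of $-\Psi$ is then so close to $J$ on $|v|\le\delta$ that the map $v\mapsto v+\Psi J^{-1}$ has Lipschitz constant at most $\frac12$ there.

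*Step 3: the noise.* We have $\Psi(\theta_n)=n^{-1}\sum_t\tau(t/n)\dot\mu_{\hat\theta}(t)Y(t)$. By Cauchy's estimates, the coefficient of $s^j$ in $\dot G_{\hat v}(s)$ is at most $C2^{-j}$ when $|\hat v|\le1$. On that event,
$$|\Psi(\theta_n)|\le C\sum_{j\ge0}2^{-j}\Big|\frac1n\sum_t\tau(t/n)(t/n)^je^{i\phi(t)}Y(t)\Big| .$$
The functions $\tau(s)s^j$ have uniformly bounded variation. By the spectral representation of $Y$, (11) and (12), each average on the right has second moment at most
$$Cb_n^{-1/2}n^{-1}Lr_L^2\le Cr_L^2 .$$
Thus $\Psi(\theta_n)=O_P(r_L)=o_P(1)$.

With probability tending to one, the map in Step 2 therefore sends the ball $|v|\le\delta$ into itself. Its unique fixed point is the only zero of $\Psi$ in the ball, and it lies within $2|\Psi(\theta_n)J^{-1}|=O_P(r_L)$ of $v_n$. Both this zero and $\hat v$ tend to the centre of the ball. So with probability tending to one it is the zero nearest to $\hat\theta$. ∎

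## Appendix E

*Proof of Theorem 5.* Lemmas 2 and 3 were proved for general $p$. The sufficiency proofs in Theorems 1–3 use only those lemmas, the weak convergence of $\Lambda_n$, and upper bounds on $\int GK_{n,j}$. By (6), it is enough to have those bounds for each component separately.

The necessity proofs show, for a linear noise and one component, that $\int FK_{n,0}$ is unbounded or does not tend to $\gamma(0)$. By Lemma 3(b), one such component is enough to destroy the usual rates or the joint law. For (c), note also that the irrationality conditions of Assumption 3 exclude only a null set. ∎
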